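\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\upC}{\mathrm{C}}
\newcommand{\upH}{\mathrm{H}}
\newcommand{\upI}{\mathrm{I}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\fib}{\mathrm{fib}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}

\title[Iterated Chio condensation]{Iterated Chio condensation\\ and the entropy of random sign matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chio condensation replaces an $n\times n$ matrix by an $(n-1)\times(n-1)$ matrix of $2\times2$ minors. Heinig determined its fibres on sign matrices: almost always, one step destroys only two of the $n^2$ bits. We show that, when condensation is continued, almost all of the information survives until the size has dropped to the order $n/\log n$, and no longer.

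Let $\upC_m(A)$ be the $m\times m$ integer matrix of bordered minors that fraction-free condensation produces from a uniformly random $A\in\{-1,+1\}^{[n]^2}$, and suppose that $m\geq2$ and $n-m\to\infty$. We prove that the Shannon entropy of $\upC_m(A)$ has order $\min(n^2,mn\log n)$. It equals $(1+o(1))mn\log_2n$ if $m=o(n/\log n)$, and $(1-o(1))n^2$ if $m\log n/n\to\infty$. In between, our upper and lower bounds differ by a factor of at most $3+o(1)$. The proof compares the entropy of a long sum of dependent lattice vectors with the entropy of one summand modulo a prime.

\medskip\noindent
{\it Keywords:} Chio condensation, discrete random matrices, entropy of sums, Schur complement, Sylvester's identity
\end{abstract}

\maketitle
{\scriptsize\tableofcontents}

\section{Introduction}

Given a map defined on the $2^{n^2}$ matrices with entries from $\{\pm\}:=\{-1,+1\}$, one would like to know the sizes of its fibres. The best known instance is the fibre of the determinant over zero. Koml\'os \cite{Ko} proved that its density tends to zero. After a series of improvements, among them \cite{BVW}, Tikhomirov \cite{Ti} showed that the density is $(\frac12+o(1))^n$, and a recent preprint of Hu, Song and Wu \cite{HSW} gives $(2+o(1))n^22^{-n}$.

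Heinig \cite{He} proposed to study the first step of one way of computing the determinant, namely the \emph{Chio condensation} $A\mapsto(a_{i,j}a_{n,n}-a_{i,n}a_{n,j})_{(i,j)\in[n-1]^2}$. For this map every fibre is known.

\begin{theorem}[{Heinig \cite[Section 4]{He}}]\label{thm:heinig}
Read $B\in\{0,\pm1\}^{[n-1]^2}$ as a signed bipartite graph, and let $\beta_0$ be its number of components. The number of $A\in\{\pm\}^{[n]^2}$ with Chio condensate $2B$ is $2^{\beta_0+1}$ if the signed graph is balanced, and zero otherwise. For uniformly random $A$, the edges of the graph are present independently with probability $\frac12$.
\end{theorem}

Thus one step is almost always four-to-one. On the other hand, $n-1$ steps lead to a single integer with $O(n\log n)$ binary digits. The question of the present paper is how far the near-injectivity in Theorem \ref{thm:heinig} can be extended. At what stage does condensation begin to forget the matrix?

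\begin{definition}[the condensate $\upC_m$]\label{def:cond}
Let $1\leq m<n$ and $\ell:=n-m$. Write
\[
A=\begin{pmatrix}E&B\\B'&C\end{pmatrix},\qquad \Delta:=\det C,
\]
where the \emph{pivot block} $C$ has size $\ell\times\ell$. Let $\upC_m(A)$ be the $m\times m$ matrix whose $(i,j)$-entry is the minor of $A$ formed by row $i$, column $j$ and the last $\ell$ rows and columns.
\end{definition}

The matrix $\upC_{n-1}(A)$ is the Chio condensate of $A$. By Sylvester's identity, the Chio condensate of $\upC_m(A)$ is $\Delta\cdot\upC_{m-1}(A)$. So these are the matrices that occur when one condenses repeatedly and cancels the previous pivot each time \cite{Ba}. They remain defined when a pivot vanishes. If $\Delta\neq0$, then $\upC_m(A)=\Delta S$, where $S:=E-BC^{-1}B'$ is the Schur complement.

From now on $A\in\{\pm\}^{[n]^2}$ is uniformly random, logarithms are binary, and $\upH$ is Shannon entropy. For $\theta>0$ put
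\begin{equation}\label{eq:phi}
\varphi(\theta):=\theta\int_0^1e^{-\theta(1-\tau)/\tau}\,d\tau=\int_0^\infty\frac{e^{-y}}{(1+y/\theta)^2}\,dy .
\end{equation}
The first expression shows that $\varphi(\theta)\sim\theta$ as $\theta\to0$. The second shows that $\theta/(\theta+2)\leq\varphi(\theta)\leq1$, so that $\varphi(\theta)\geq\frac13\min(\theta,1)$ and $\varphi(\theta)\to1$ as $\theta\to\infty$.

\begin{theorem}[entropy of the condensate]\label{thm:main}
Let $m=m(n)\geq2$ satisfy $n-m\to\infty$, and put $\theta:=m\log n/n$. Then
\[
(1-o(1))\,\varphi(\theta)\,n^2\;\leq\;\upH(\upC_m(A))\;\leq\;(1+o(1))\min(\theta,1)\,n^2 .
\]
In particular, $\upH(\upC_m(A))\sim mn\log n$ if $\theta\to0$, and $\upH(\upC_m(A))\sim n^2$ if $\theta\to\infty$.
\end{theorem}

\begin{corollary}[typical fibres]\label{cor:fibres}
Let $\fib(A)$ be the number of $A'\in\{\pm\}^{[n]^2}$ with $\upC_m(A')=\upC_m(A)$. Under the assumptions of Theorem \ref{thm:main}, with probability $1-o(1)$,
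\begin{enumerate}[label={\rm(F\arabic*)}]
\item\label{F1} $\fib(A)=2^{o(n^2)}$ if $\theta\to\infty$,
\item\label{F2} $\fib(A)\geq2^{(1-\theta-o(1))n^2}$ if $\theta$ is bounded,
\item\label{F3} $\fib(A)=2^{n^2}\cdot n^{-(1+o(1))mn}$ if $\theta\to0$.
\end{enumerate}
\end{corollary}

For example, $n-\lceil n/\sqrt{\log n}\,\rceil$ steps lose only $o(n^2)$ bits, whereas $n-\lceil n/(2\log n)\rceil$ steps lose at least about half of all bits. When $\theta$ is constant we do not determine the limit of $\upH(\upC_m(A))/n^2$; see Section \ref{sec:questions}. For the largest atoms in the excluded case $m=1$ we refer to the discussion around \cite[Conjecture 6.8]{Vu}.

The main task is the lower bound. Once the pivot block is fixed, fewer than $2mn$ random bits remain. Hence exposing only the last-added rows and columns, as one commonly does for singularity problems, cannot suffice: most of the entropy must come from inside $C$. We let the matrix grow while keeping the size of the condensate essentially fixed. Each half-step of this growth exchanges one vector of a lattice of rank about $m$ for a signed sum of about $n$ such vectors. In a lattice of that rank the sum ought to have $\frac m2\log n$ more bits than one summand. We show that a definite proportion of this gain is realized, unless the condensate already carries nearly all the entropy of the matrix.

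The tools have the following origins. Entropy inequalities for sums go back to Kaimanovich and Vershik \cite{KV}; see also \cite{Ta}. The idea of bounding the entropy modulo $2$ by means of the dilated sum $X+2Y$ is taken from Green, Manners and Tao \cite{GMT}. Lemma \ref{lem:growth} is a many-scale version of it, with an asymptotically correct constant and a tolerance for dependence. To make the summands nearly independent we reveal a random number of them, a device known as pinning \cite{Mo}. Lemma \ref{lem:modq} combines Hal\'asz's Fourier method \cite{Ha} with counting in the manner of \cite{FJLS,CMMM}.

\section{Definitions}

Throughout, $L:=\log n$. We write $\upI$ for mutual information, $e_j$ for the $j$-th unit row vector, and $M_i$ for the $i$-th row of a matrix $M$. All random variables take finitely many values. The following substitute for the Schur complement makes sense for rectangular matrices and needs no invertibility.

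\begin{definition}[relation space]
For an integer matrix $R$ with $t$ columns and $f_1,\dotsc,f_k\in\Z^t$, let $\Rel_R(f_1,\dotsc,f_k)$ be the space of all $z\in\Q^k$ for which $\sum_iz_if_i$ lies in the rational row space of $R$.
\end{definition}

\begin{definition}[$Y(M;a,b)$ and $h(s,t;a,b)$]\label{def:Y}
Let $M\in\{\pm\}^{[s]\times[t]}$, $a\leq s$ and $b\leq t$. Call the first $a$ rows and the first $b$ columns \emph{visible}, and the others \emph{hidden}. Let $R$ be the $(s-a)\times t$ matrix of hidden rows. Call $M_1,\dotsc,M_a,e_1,\dotsc,e_b$ the \emph{marked vectors}, and put
\[
Y(M;a,b):=\Rel_R(M_1,\dotsc,M_a,e_1,\dotsc,e_b)\subseteq\Q^{a+b}.
\]
Let $h(s,t;a,b)$ be the entropy of $Y(M;a,b)$ for uniformly random $M$.
\end{definition}

\begin{definition}[border]
The \emph{border} $\partial$ of $N=\upC_m(A)$ consists of $\Delta$ and the entries in the first row and the first column of $N$.
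\end{definition}

The border is a list of $2m$ minors of $A$. By Hadamard's inequality each of them takes at most $2n^{n/2}+1$ values.

\section{Lemmas}

We quote two theorems.

\begin{theorem}[Rudelson--Vershynin \cite{RV}]\label{thm:RV}
There are constants $c_1>0$ and $c_2<1$ such that, for every $\varepsilon\geq0$, the least singular value of a uniformly random matrix in $\{\pm\}^{[\ell]^2}$ is at most $\varepsilon\ell^{-1/2}$ with probability at most $c_1\varepsilon+c_2^\ell$.
\end{theorem}

\begin{theorem}[{Nguyen--Wood \cite[Theorem 1.1]{NW}}]\label{thm:NW}
Let $M$ be uniformly random in $\{0,1\}^{[\ell]\times[\ell+1]}$. For every finite abelian group $G$, the probability that $\Z^\ell/M\Z^{\ell+1}\cong G$ tends to $(|G|\,|\mathrm{Aut}\,G|)^{-1}\prod_{k\geq2}\zeta(k)^{-1}$ as $\ell\to\infty$. These limits sum to $1$. In particular, the order of $\Z^\ell/M\Z^{\ell+1}$ is bounded in probability.
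\end{theorem}

We also use three standard estimates: as $d\to\infty$, there are $d^{o(1)}$ divisors of $d$, there are $d^{o(1)}$ abelian groups of order $d$, and a cyclic group of order $d$ has $d^{1-o(1)}$ generators.

\begin{lemma}[Odlyzko \cite{Od}]\label{lem:odlyzko}
Over a field of characteristic other than $2$, the probability that $d$ independent uniform vectors from $\{\pm\}^t$ are linearly dependent is at most $2^{d-t}$.
\end{lemma}
\begin{proof}
A subspace of dimension $i$ contains at most $2^i$ sign vectors. Sum $2^{i-t}$ over $i<d$.
\end{proof}

\begin{lemma}[properties of relation spaces]\label{lem:Y}
\leavevmode
\begin{enumerate}[label={\rm(Y\arabic*)}]
\item\label{Y1} $h(s,t;a,b)=h(t,s;b,a)$.
\item\label{Y2} $h(s,t;a,b)$ is nondecreasing in $a$ and in $b$.
\item\label{Y3} If $\Delta\neq0$ in Definition \ref{def:cond}, then $Y(A;m,m)=\{(z,-zS)\colon z\in\Q^m\}$.
\end{enumerate}
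\end{lemma}
\begin{proof}
A pair $(z,z')\in\Q^a\times\Q^b$ lies in $Y(M;a,b)$ if and only if
\[
\sum_{i\leq a}z_i(Mx)_i+\sum_{j\leq b}z'_jx_j=0\qquad\text{for all }x\in\ker R .
\]
The space $Y(M^{\mathsf T};b,a)$ consists of the vectors $(x_1,\dotsc,x_b,-(Mx)_1,\dotsc,-(Mx)_a)$ with $x\in\ker R$. So the two spaces are annihilators of each other under a fixed nondegenerate pairing, which proves \ref{Y1}.

Hiding a visible row projects one coordinate of $Y$ away. Hiding a visible column intersects $Y$ with a coordinate hyperplane. This proves \ref{Y2}.

As to \ref{Y3}, the equation $z(E\ B)+(z',0)=y(B'\ C)$ means that $y=zBC^{-1}$ and $z'=-zS$.
\end{proof}

The next lemma is the source of the factor $\log n$ in the lower bound. It places no restriction on the rank of the group, which in our application will exceed the number of summands.

\begin{lemma}[growth of entropy]\label{lem:growth}
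Let $p\geq2$ and $\kappa,K,T\geq1$ be integers with $(2\kappa p^2)^K\leq T$. Let $u_1,\dotsc,u_{2T}$ be exchangeable random elements of a torsion-free abelian group $\Gamma$, and put $U_k:=u_1+\dotsb+u_k$. Suppose that
\[
\upI(U_k;u_{T+1},\dotsc,u_{2T})\leq\varepsilon\qquad\text{for all }k\leq T .
\]
Then, with $\pi\colon\Gamma\to\Gamma/p\Gamma$ the quotient map,
\[
K\cdot\upH(\pi u_1)\leq\bigl(1+\tfrac1\kappa\bigr)\bigl(\upH(U_T)-\upH(u_1)\bigr)+K(p+7)\varepsilon .
\]
The same holds if all entropies and informations, and the exchangeability, are conditional on a further random variable, on which $\Gamma$ may depend.
\end{lemma}
\begin{proof}
Put $g(k):=\upH(U_k)$. By exchangeability, conditioning on at most $T$ of the $u_j$ lowers the entropy of any function of a sum of at most $T$ others by at most $\varepsilon$. Conditioning on $u_{k+1},\dotsc,u_{k'}$ therefore gives
\begin{equation}\label{eq:mono}
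g(k')\geq g(k)-\varepsilon,\qquad \upH(\pi U_{k'})\geq\upH(\pi U_k)-\varepsilon\qquad(k\leq k'\leq T).
\end{equation}

Let $J:=\kappa p$ and $D:=2\kappa p^2$. Take $k$ with $Dk\leq T$ and $j$ with $J\leq j<2J$; then $(pj+1)k\leq Dk$. Using pairwise disjoint sets of indices, let $X$ be a sum of $k$ of the $u_i$, and let each of $Z_1,\dotsc,Z_p$ be a sum of $jk$ of them. Put
\[
Z:=Z_1+\dotsb+Z_p,\qquad W:=Z+pX=\sum_{i=1}^p(Z_i+X).
\]
We have $\pi W=\pi Z$, and multiplication by $p$ is injective on $\Gamma$. Hence
\[
\upH(W)=\upH(\pi Z)+\upH(W\mid\pi Z)\geq\upH(\pi Z)+\upH(X\mid Z)\geq\upH(\pi u_1)+g(k)-2\varepsilon .
\]
In the other direction, $W$ is a function of the $p$ variables $Z_i+X$, so
\begin{align*}
\upH(W)&=\upH(Z\mid X)+\upI(W;X)\\
&\leq g(pjk)+\sum_{i=1}^p\upH(Z_i+X)-\upH(Z_1,\dotsc,Z_p\mid X)\\
&\leq g(pjk)+p\bigl(g((j+1)k)-g(jk)\bigr)+p\varepsilon .
\end{align*}
Compare the two bounds and average over the $J$ values of $j$. By \eqref{eq:mono} we have $g(pjk)\leq g(Dk)+\varepsilon$. The second term telescopes, and its average is
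\[
\tfrac1\kappa\bigl(g(2Jk)-g(Jk)\bigr)\leq\tfrac1\kappa\bigl(g(Dk)-g(k)+2\varepsilon\bigr).
\]
Consequently
\[
\upH(\pi u_1)\leq\bigl(1+\tfrac1\kappa\bigr)\bigl(g(Dk)-g(k)\bigr)+(p+5)\varepsilon .
\]
Sum this over $k=1,D,\dotsc,D^{K-1}$ and use $g(D^K)\leq g(T)+\varepsilon$. Every step is valid for conditional entropies as well.
\end{proof}

To apply Lemma \ref{lem:growth} we will need to know that reduction modulo a few small primes retains nearly all information about a wide sign matrix. This will follow from the next estimate.

\begin{lemma}[simultaneous dependence modulo small primes]\label{lem:modq}
Let $d\leq t\leq n$. Let $\cP$ be a nonempty set of at most $L$ primes from $(L^2,2L^2]$, and let $q$ be their product. For uniformly random $M\in\{\pm\}^{[d]\times[t]}$, the probability that the rows of $M$ are linearly dependent modulo every $p\in\cP$ is at most
\[
2^{o(n)}\bigl(q^{d-t}+2^{-t}\bigr),
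\]
uniformly in $d$, $t$ and $\cP$.
\end{lemma}
\begin{proof}
By the Chinese remainder theorem, the event implies that $yM=0$ for some $y\in(\Z/q)^d$ which is nonzero modulo each $p\in\cP$. For fixed $y$ this has probability $\rho(y)^t$, where $\rho(y)\leq\frac12$ is the probability that a random signed sum of the $y_i$ vanishes.

There are $2^{o(n)}$ pairs consisting of a prime $p\in\cP$ and a nonzero vector in $\F_p^d$ with fewer than $\sqrt n$ nonzero coordinates. Each such vector annihilates $M$ with probability at most $2^{-t}$. So it remains to sum $\rho(y)^t$ over those $y$ which have at least $\sqrt n$ nonzero coordinates modulo every $p\in\cP$.

For such a $y$ choose a set $I_0$ of $O(L\sqrt n)$ coordinates on which $y$ already has this property. List the other coordinates in increasing order as $i_1,i_2,\dotsc$, and put $I_j:=I_0\cup\{i_1,\dotsc,i_j\}$. For $x\in\Z/q$ define
\[
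F_j(x):=\prod_{i\in I_j}\lvert\cos(2\pi xy_i/q)\rvert,\qquad z_j:=\sum_{x\neq0}F_j(x).
\]
Then $q\geq z_0\geq z_1\geq\dotsb$. If $z(y)$ is the last term of this sequence, Fourier inversion gives $\rho(y)\leq(1+z(y))/q$. Hence the vectors with $z(y)\leq1/n$ contribute at most $e\,q^{d-t}$.

Now suppose that $z(y)>1/n$. Put $\delta:=1/(8\cdot72^2)$, and call step $j$ \emph{slow} if $z_j\geq(1-\delta)z_{j-1}$. Only $O(\log(nq))=O(L^2)$ steps are not slow. Let $\mu$ be the probability measure on $\Z/q$ with $\mu(0)=0$ and $\mu(x)=F_{j-1}(x)/z_{j-1}$ for $x\neq0$. At a slow step, $y_{i_j}$ belongs to
\[
\Omega_0:=\{w\in\Z/q\colon \Exp_{x\sim\mu}\lvert\cos(2\pi xw/q)\rvert\geq1-\delta\}.
\]
This set depends only on the restriction of $y$ to $I_{j-1}$.

\medskip
\textsl{Claim.} $|\Omega_0|\leq q/(6\omega)$, where $\omega:=\max(1,z_{j-1})$.

\medskip
The function $\|w\|:=(\Exp_{x\sim\mu}\sin^2(2\pi xw/q))^{1/2}$ is subadditive, and $\|w\|^2\leq2\delta$ on $\Omega_0$. Let $\Omega$ be the $72$-fold sumset of $\Omega_0$. Then $\|w\|^2\leq\frac14$ on $\Omega$, that is,
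\begin{equation}\label{eq:bohr}
\Exp_{x\sim\mu}\cos(4\pi xw/q)\geq\tfrac12\qquad(w\in\Omega).
\end{equation}
Since $q$ is odd, Parseval's identity gives $|\Omega|\leq4q\sum_x\mu(x)^2\leq4q/\omega$. Note that $\Omega_0$ is symmetric and contains $0$.

\textsl{Case 1.} $\Omega$ is not a subgroup. Then the Cayley graph generated by $\Omega_0$ contains a shortest path $0=w_0,w_1,\dotsc,w_{72}$. The $24$ sets $w_{3i}+\Omega_0$ with $0\leq i\leq23$ are disjoint subsets of $\Omega$. The claim follows.

\textsl{Case 2.} $\Omega$ is a subgroup. Averaging \eqref{eq:bohr} over $\Omega$ shows that its annihilator satisfies $\mu(\Omega^\perp)\geq\frac12$. As $\mu(0)=0$, the group $\Omega^\perp$ contains a subgroup of some order $p\in\cP$.

Let $x\neq x'$ lie in the same coset of this subgroup, and let $y_i\not\equiv0\pmod p$. Then $2(x-x')y_i/q$ has distance at least $1/p$ from $\Z$, so one of $2xy_i/q$ and $2x'y_i/q$ has distance at least $1/(2p)$ from $\Z$. By the choice of $I_0$, for large $n$,
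\[
F_{j-1}(x)F_{j-1}(x')\leq\cos(\pi/(2p))^{\sqrt n}\leq p^{-2}.
\]
Hence $F_{j-1}$ exceeds $1/p$ at most once on each coset, and its sum over each coset is at most $2$. It follows that $z_{j-1}/2\leq2|\Omega^\perp|/p$. Since also $|\Omega^\perp|\geq p$, we obtain $|\Omega_0|\leq|\Omega|=q/|\Omega^\perp|\leq4q/(p\omega)$. This proves the claim, because $p\geq24$ for large $n$.

\medskip
Finally, divide the remaining $y$ into $O(L^2)$ classes of the form $z\leq z(y)<2z$, with $z\leq q$. Fix a class and put $\omega:=\max(1,z)$. There are $2^{o(n)}$ ways to specify $I_0$, the steps which are not slow, and the values of $y$ at these $O(L\sqrt n)$ places. By the claim, each other coordinate in turn has at most $q/(6\omega)$ possible values. Since $q/(6\omega)\geq\frac16$, the class has at most $2^{o(n)}(q/(6\omega))^d$ members. Each member satisfies $\rho(y)^t\leq(3\omega/q)^d2^{-(t-d)}$. So the class contributes at most $2^{o(n)-t}$.
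\end{proof}

The last lemma explains why a condensate carries only about $mn\log n$ bits, although it has $m^2$ entries with about $\frac12n\log n$ digits each.

\begin{lemma}[the border nearly determines the condensate]\label{lem:border}
Let $1\leq m=o(n)$ and $N:=\upC_m(A)$. There are events $\cE_1\subseteq\cE_0$ with $\Prob[\cE_0]=1-O(n^{-2})$ and $\Prob[\cE_1]=1-o(1)$ such that, for each value of $\partial$, the matrix $N$ takes at most $2^{O(mnL)}$ values on $\cE_0$ and at most $2^{o(mnL)}$ values on $\cE_1$. Consequently
\[
\upH(N\mid\partial)=o(mnL)\qquad\text{and}\qquad\upH(N)\leq(1+o(1))mnL .
\]
\end{lemma}
\begin{proof}
Let $\cE_0$ be the event that the least singular value of $C$ exceeds $n^{-3}$. By Theorem \ref{thm:RV} it has the stated probability. On $\cE_0$ we have $\Delta\neq0$ and $|S_{i,j}|\leq n^5$.

The group $G:=\Z^\ell/\Z^\ell C$ has order $|\Delta|$. Let $\beta_i\in G$ be the class of the $i$-th row of $B$. The $j$-th column $c$ of $B'$ defines a character $\gamma_j\colon G\to\Q/\Z$ by $x\mapsto xC^{-1}c$, and
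\[
S_{i,j}\equiv-\gamma_j(\beta_i)\pmod 1 .
\]
Put $k:=|\Delta|/\mathrm{ord}(\beta_1)$ and $k':=|\Delta|/\mathrm{ord}(\gamma_1)$.

Fix $\partial$. There are $2^{o(nL)}$ choices for $k$, $k'$ and the isomorphism type of $G$. In a fixed group of this type, there are at most $k\,2^{o(nL)}$ cyclic subgroups of index $k$. Multiplications by integers coprime to $\Delta$ are automorphisms, and they permute the generators of a cyclic subgroup transitively. So, up to automorphism, there are at most $k\,2^{o(nL)}$ choices for $\beta_1$.

The border prescribes $\gamma_j(\beta_1)$, which leaves at most $k$ choices for each $\gamma_j$. It also prescribes $\gamma_1(\beta_i)$, which leaves at most $k'$ choices for each $\beta_i$. These data determine $S$ modulo $1$. Thus the number of possible $N$ with given $k$ and $k'$ is at most
\begin{equation}\label{eq:count}
2^{o(nL)}(kk')^{2m}(2n^5+1)^{m^2}.
\end{equation}
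Since $k,k'\leq n^{n/2}$, this gives the bound on $\cE_0$.

The number $k$ is the index in $\Z^\ell$ of the row lattice of a uniformly random $(\ell+1)\times\ell$ sign matrix. Change the signs of rows and columns to make the last row and column positive, and subtract the last row from the others. This shows that $k$ is $2^{\ell-1}$ times the index of the row lattice of a uniformly random $\ell\times(\ell-1)$ matrix with entries from $\{0,1\}$. By Theorem \ref{thm:NW}, $k\leq4^n$ with probability $1-o(1)$. By transposition the same holds for $k'$. Let $\cE_1$ be the part of $\cE_0$ on which $k,k'\leq4^n$. There \eqref{eq:count} is $2^{o(mnL)}$.

Distinguishing $\cE_1$, $\cE_0\setminus\cE_1$ and the complement of $\cE_0$ gives
\[
\upH(N\mid\partial)\leq\log3+o(mnL)+o(1)\cdot O(mnL)+O(n^{-2})\cdot n^2=o(mnL).
\]
Finally, $\upH(\partial)\leq2m\log(2n^{n/2}+1)$.
\end{proof}

\section{The growth of the entropy}\label{sec:growth}

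In this section $\theta>0$ is fixed and $m\sim\theta n/L$. Put $w:=\lfloor m/L\rfloor$. Let $a$ and $b$ be independent and uniformly distributed on $\{m-w,\dotsc,m-1\}$, and define
\[
\Psi(s,t):=\Exp_{a,b}\;h(s,t;a,b+1).
\]

\begin{proposition}[one half-step]\label{prop:step}
Fix $\eta\in(0,1)$. Uniformly for $\eta n\leq s<n$ and $t\in\{s,s+1\}$,
\[
\Psi(t,s+1)\geq\Psi(s,t)+\frac{\theta n}2\Bigl(1-\frac{\Psi(s,t)}{t^2}\Bigr)-o(n).
\]
\end{proposition}

\begin{proof}
Let $M\in\{\pm\}^{[s]\times[t]}$ and $\xi\in\{\pm\}^t$ be uniformly random, with $M,\xi,a,b$ independent. Write $Y:=Y(M;a,b)$ and $\cY:=(a,b,Y)$, and let $R$ be the matrix of the $r:=s-a$ hidden rows. We call an error \emph{negligible} if it is $O(2^{-m/4})$. All variables below are functions of $(M,\xi,a,b)$. Hence, by Fano's inequality, if one of them is a function of another outside an event of probability at most $2^{-m/3}$, then the conditional entropy is negligible.

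\medskip
\textsl{Step 1: reformulation in a lattice.}
For $f\in\Z^t$ let $Y[f]$ be the relation space obtained by appending $f$ to the marked vectors. It determines $Y$. For fixed $a$ and $b$, appending $e_t$ amounts to making one more column visible, and appending $\xi$ amounts to adding a new visible row. So
\[
\upH(Y[e_t])=h(s,t;a,b+1),\qquad \upH(Y[\xi])=h(s+1,t;a+1,b)=h(t,s+1;b,a+1),
\]
the last equality by \ref{Y1}. Averaging over $a$ and $b$ gives
\begin{equation}\label{eq:identity}
\Psi(t,s+1)-\Psi(s,t)=\upH(Y[\xi]\mid\cY)-\upH(Y[e_t]\mid\cY).
\end{equation}

Choose a set $\cP$ of primes from $(L^2,2L^2]$ with
\begin{equation}\label{eq:primes}
|\cP|=\Bigl\lceil\frac t{2(m-w-1)\log L}\Bigr\rceil=(1+o(1))\frac t{2m\log L}.
\end{equation}
This number has order $L/\log L$, so for large $n$ the choice is possible and $|\cP|\leq L$. Let $q$ be the product of these primes. Put $m_0:=\lceil m/2\rceil$. Let $\cG$ be the event that, modulo each $p\in\cP$, the rows $m_0+1,\dotsc,s$ of $M$ are linearly independent, and so are the columns $m_0+1,\dotsc,t$. By Lemma \ref{lem:odlyzko}, $\cG$ fails with probability at most $2^{-m/3}$.

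Let $\Z_{(q)}$ be the ring of rationals with denominator coprime to $q$. Let $\Gamma$ be the image of $\Z_{(q)}^{a+b}$ in $\Q^{a+b}/Y$. It is a torsion-free group determined by $\cY$.

On $\cG$, the rows of $M$ together with $e_1,\dotsc,e_b$ span $\F_p^t$ for each $p\in\cP$. So they generate a subgroup of $\Z^t$ whose index is finite and coprime to $q$. Hence every $f\in\Z^t$ is congruent, modulo the rational row space of $R$, to a $\Z_{(q)}$-linear combination of the marked vectors. Let $\Lambda f\in\Gamma$ be the class of the vector of coefficients. This defines a homomorphism $\Lambda\colon\Z^t\to\Gamma$. Outside $\cG$ put $\Lambda:=0$. On $\cG$, the space $Y[f]$ and the pair $(Y,\Lambda f)$ determine each other.

Define
\[
v:=\Lambda\xi,\qquad u_j:=\Lambda e_{t+1-j}\quad(1\leq j\leq t-b),\qquad U_k:=u_1+\dotsb+u_k .
\]
Permuting or negating hidden columns changes neither $Y$ nor $\cG$. So, given $\cY$, the joint law of the $u_j$ is invariant under permutations and changes of sign. Up to a negligible error, the right-hand side of \eqref{eq:identity} is
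\begin{equation}\label{eq:goal}
\upH(v\mid\cY)-\upH(u_1\mid\cY).
\end{equation}

\medskip
\textsl{Step 2: crude upper bounds.}
Put $T:=\lfloor n/L^{10}\rfloor$. We claim that, for every fixed $a$ and $b$ in their range,
\begin{equation}\label{eq:crude}
\upH(v\mid Y)=O(nL),\qquad \upH(U_k\mid Y)=O(nL)\quad(k\leq T).
\end{equation}
For $i\leq a$ let $Y^i:=\Rel_R(M_1,\dotsc,M_i,e_1,\dotsc,e_b)$, which is a function of $Y$. Let $m_0\leq i<a$. By Lemma \ref{lem:odlyzko}, applied to the hidden columns, these vectors and the rows of $R$ span $\Q^t$ except with probability $2^{1+w-m_0}\leq2^{-m/3}$. If they span, then $Y[\xi]$ is determined by $Y$ and $Y^i[\xi]$. So, up to a negligible error,
\[
\upH(Y[\xi]\mid Y)\leq\upH(Y^i[\xi]\mid Y^i)=\upH(Y^{i+1})-\upH(Y^i).
\]
Summing over $i$ gives $(a-m_0)\upH(Y[\xi]\mid Y)\leq n^2+o(1)$. This proves the first bound.

Let $\sigma_j:=\xi_{t+1-j}$ for $j\leq k$, and let $v'$ be the image under $\Lambda$ of $\xi$ with these $k$ signs reversed. Then $v-v'=2\sum_{j\leq k}\sigma_ju_j$. By sign symmetry and torsion-freeness,
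\begin{equation}\label{eq:flip}
\upH(v-v'\mid Y,\sigma)=\upH(U_k\mid Y),\qquad \upH(v'\mid Y)=\upH(v\mid Y).
\end{equation}
Hence $\upH(U_k\mid Y)\leq2\upH(v\mid Y)$, which proves the second bound.

\medskip
\textsl{Step 3: approximate independence.}
We claim that, for some $\varepsilon=O(n/L^7)$,
\begin{equation}\label{eq:pin}
\upI(U_k;u_{T+1},\dotsc,u_{2T}\mid\cY)\leq\varepsilon\quad(k\leq T),\qquad \upI(v;u_1,\dotsc,u_T\mid\cY)\leq\varepsilon .
\end{equation}
Let $f$ be either $\xi$ or the sum of the last $k$ unit vectors. Fix $a$, indicate the dependence on $b$ by a subscript, and put $H_b:=\upH(\Lambda_bf\mid Y_b)$. These objects are defined for $b$ up to $m+T$ as well, with the same event $\cG$.

On $\cG$, the tuple $(Y_b,\Lambda_be_{b+1},\dotsc,\Lambda_be_{b+T})$ and the space $Y_{b+T}$ determine each other. They still do so after $\Lambda_bf$ and $\Lambda_{b+T}f$, respectively, have been appended: both then describe the relation space of the same extended list. Therefore, up to a negligible error,
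\[
\upI(\Lambda_bf;\Lambda_be_{b+1},\dotsc,\Lambda_be_{b+T}\mid Y_b)=H_b-H_{b+T}.
\]
The sum over the $w$ values of $b$ telescopes, and $T\leq w$. By \eqref{eq:crude}, the average is at most $O(TnL/w)=O(n/L^7)$. Permuting the hidden columns and averaging over $a$ yields \eqref{eq:pin}.

Now take $k=T$ in \eqref{eq:flip}. Since $v-v'$ is a function of $\sigma$ and $u_1,\dotsc,u_T$, and $\upH(\sigma)=T$, we obtain
\begin{align}
\upH(v\mid\cY)=\upH(v'\mid\cY)&\geq\upH(v-v'\mid v,\sigma,\cY)\notag\\
&\geq\upH(U_T\mid\cY)-\upI(v;u_1,\dotsc,u_T\mid\sigma,\cY)\notag\\
&\geq\upH(U_T\mid\cY)-\varepsilon-T .\label{eq:vlarge}
\end{align}

\medskip
\textsl{Step 4: entropy modulo a prime.}
Fix $a$ and $b$ for the moment. Let $V_p$ be the row space of $R$ over $\F_p$, and put $V:=(V_p)_{p\in\cP}$. Let $\mathcal N$ be the number of sign vectors which lie in $V_p$ for every $p\in\cP$.

By \eqref{eq:primes} we have $q^{r+1-t}\leq2^{-t}$. Lemma \ref{lem:modq}, applied to $R$ with the additional row $\xi$, gives $\Exp\mathcal N\leq2^{o(n)}$. Given $V$, there are at most $\mathcal N^r$ possibilities for $R$. So by Jensen's inequality
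\[
\upH(R\mid V)\leq r\log\Exp\mathcal N=o(n^2).
\]

Let $\pi_p\colon\Gamma\to\Gamma/p\Gamma$ be the quotient map. On $\cG$, the group $\Gamma$ is a free $\Z_{(q)}$-module of rank $t-r$. Thus $\pi_p\Lambda$ induces a surjection from $\F_p^t$ onto a space of dimension $t-r$. Its kernel contains the $r$-dimensional space $V_p$, and hence equals $V_p$. The elements $\Lambda e_1,\dotsc,\Lambda e_b$ are determined by $Y$. So, on $\cG$, the variable $V$ is a function of $Y$ and all the $\pi_pu_j$. By exchangeability,
\[
t^2-o(n^2)=\upH(R)\leq\upH(Y)+t\sum_{p\in\cP}\upH(\pi_pu_1\mid Y)+o(n^2).
\]
Average over $a$ and $b$. The average of $\upH(Y)$ is at most $\Psi(s,t)$ by \ref{Y2}. In view of \eqref{eq:primes}, some $p\in\cP$ satisfies
\begin{equation}\label{eq:modp}
\upH(\pi_pu_1\mid\cY)\geq2m\log L\cdot\Bigl(1-\frac{\Psi(s,t)}{t^2}-o(1)\Bigr).
\end{equation}

\medskip
\textsl{Step 5: conclusion.}
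Apply Lemma \ref{lem:growth}, conditionally on $\cY$, with this $p$, with $\kappa:=\lceil\log L\rceil$, and with
\[
K:=\Bigl\lfloor\frac{\log T}{\log(2\kappa p^2)}\Bigr\rfloor=(1+o(1))\frac L{4\log L}.
\]
Its hypothesis is \eqref{eq:pin}, and its error term is $K(p+7)\varepsilon=O(n/L^4)$. Since $0\leq\Psi(s,t)\leq t^2$ and $mL\sim\theta n$, inequality \eqref{eq:modp} gives
\[
\upH(U_T\mid\cY)-\upH(u_1\mid\cY)\geq\frac{\theta n}2\Bigl(1-\frac{\Psi(s,t)}{t^2}\Bigr)-o(n).
\]
By \eqref{eq:vlarge}, the same lower bound holds for \eqref{eq:goal}. This proves the proposition.
\end{proof}

\begin{corollary}\label{cor:h}
If $\theta>0$ is fixed and $m\sim\theta n/L$, then $h(n,n;m,m)\geq(\varphi(\theta)-o(1))n^2$.
\end{corollary}
\begin{proof}
Fix $\eta\in(0,1)$ and apply Proposition \ref{prop:step} along the half-steps
\[
(i,i)\longrightarrow(i,i+1)\longrightarrow(i+1,i+1),\qquad \lceil\eta n\rceil\leq i<n,
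\]
starting from $\Psi\geq0$. Each half-step multiplies the current lower bound by $1-\theta n/(2t^2)\in[0,1]$ and adds $\theta n/2-o(n)$. The product of the factors that come after position $t=\tau n$ is
\[
\exp\Bigl(-\theta n\int_{\tau n}^n\frac{dx}{x^2}+o(1)\Bigr)=e^{-\theta(1-\tau)/\tau}+o(1),
\]
uniformly for $\eta\leq\tau\leq1$. Summing the contributions gives
\[
\Psi(n,n)\geq n^2\Bigl(\theta\int_\eta^1e^{-\theta(1-\tau)/\tau}\,d\tau-o(1)\Bigr).
\]
By \ref{Y2} we have $h(n,n;m,m)\geq\Psi(n,n)$. Let $\eta\to0$.
\end{proof}

\section{Connection to the fibres of condensation}

\subsection{Proof of Theorem \ref{thm:main}}
Write $N:=\upC_m(A)$. By passing to subsequences we may assume that $\theta$ tends to a limit in $[0,\infty]$. The bound $\upH(N)\leq n^2$ is trivial. If $\theta$ is bounded, then $\upH(N)\leq(1+o(1))\theta n^2$ by Lemma \ref{lem:border}. This proves the upper bound.

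\subsubsection{The lower bound when $\theta$ does not tend to zero}
Since $\ell\to\infty$, we have $\Prob[\Delta=0]=o(1)$ by Theorem \ref{thm:RV}. If $\Delta\neq0$, then $(N,\Delta)$ determines $Y(A;m,m)$ by \ref{Y3}. As $\upH(\Delta)=O(nL)$, it follows that
\[
\upH(N)\geq h(n,n;m,m)-o(n^2).
\]
If $\theta$ has a finite positive limit, Corollary \ref{cor:h} completes the proof. If $\theta\to\infty$, then \ref{Y2} and Corollary \ref{cor:h} give $h(n,n;m,m)\geq(\varphi(\theta')-o(1))n^2$ for every fixed $\theta'$. Let $\theta'\to\infty$.

\subsubsection{The lower bound when $\theta\to0$}
Fix $\eta>0$, and put $\varepsilon:=1-\varphi(\eta)/\eta$ and $m':=\lfloor\eta n/L\rfloor$. Keeping the pivot block, enlarge $A$ by independent signs to a matrix $A'$ of order $\ell+m'=(1+o(1))n$. Arrange the new rows and columns so that $N$ is the upper left block of $N':=\upC_{m'}(A')$.

By the case just proved, $\upH(N')\geq(1-\varepsilon-o(1))m'nL$. By Lemma \ref{lem:border}, the border of $N'$ satisfies the same lower bound. This border consists of
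\[
Z:=(\Delta,N'_{1,1})\qquad\text{and}\qquad W_i:=(N'_{i,1},N'_{1,i})\quad(2\leq i\leq m').
\]
We have $\upH(Z)=O(nL)=o(m'nL)$. Given $Z$, the $W_i$ are exchangeable, so the ratio $\upH(W_2,\dotsc,W_j\mid Z)/(j-1)$ is nonincreasing in $j$. Therefore, uniformly in $2\leq j\leq m'$,
\begin{equation}\label{eq:han}
\upH(W_2,\dotsc,W_j\mid Z)\geq(j-1)(1-\varepsilon-o(1))\,nL .
\end{equation}

Take $j=2$ and use $\upH(N'_{1,2})\leq(\frac12+o(1))nL$. This gives
\[
\upH(N'_{1,1}\mid\Delta)=\upH(N'_{2,1}\mid\Delta)\geq(\tfrac12-\varepsilon-o(1))\,nL .
\]
Here $N'_{1,1}$ is the determinant of a uniformly random sign matrix of order $\ell+1$. So the same argument with a pivot block of order $\ell-1$ gives $\upH(\Delta)\geq(\frac12-\varepsilon-o(1))nL$. Hence $\upH(Z)\geq(1-2\varepsilon-o(1))nL$, and \eqref{eq:han} with $j=m$ yields
\[
\upH(N,\Delta)\geq(1-2\varepsilon-o(1))\,mnL .
\]

It remains to remove $\Delta$, and this is where we need $m\geq2$. By Sylvester's identity, the leading $2\times2$ minor of $N$ is $\Delta$ times a minor of $A$ of order $\ell+2$. By Theorem \ref{thm:RV} it is nonzero with probability $1-o(1)$. In that case $\Delta$ is one of its $2^{o(nL)}$ divisors. In any case $\Delta$ takes at most $2^{O(nL)}$ values. So $\upH(\Delta\mid N)=o(nL)$.

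Since $\varepsilon\to0$ as $\eta\to0$, we conclude that $\upH(N)\geq(1-o(1))mnL=(1-o(1))\theta n^2$. \qed

\subsection{Proof of Corollary \ref{cor:fibres}}
Put $X:=n^2-\log\fib(A)$. This is minus the logarithm of the probability of the observed condensate. So $0\leq X\leq n^2$ and $\Exp X=\upH(N)$. If $\theta\to\infty$, then $\Exp\log\fib(A)=o(n^2)$ by Theorem \ref{thm:main}, and Markov's inequality gives \ref{F1}.

If $N$ takes at most $2^x$ values on an event $\cE$, then $\Prob[\cE\cap\{X>x+n\}]\leq2^{-n}$. Let $\theta$ be bounded, and apply this to the two events of Lemma \ref{lem:border}. We find that $X\leq(1+o(1))mnL$ with probability $1-o(1)$, which is \ref{F2}. We also find that $X=O(mnL)$ with probability $1-O(n^{-2})$. Together these bounds give
\[
\Exp\max(X-mnL,0)=o(mnL).
\]
If $\theta\to0$, then moreover $\Exp X\sim mnL$. Hence $\Exp|X-mnL|=o(mnL)$, which implies \ref{F3}. \qed

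\section{Concluding questions}\label{sec:questions}

Two questions are left open.

\subsection{Is there a sharp threshold at $m=n/\log_2n$?}
For constant $\theta$ we have placed $\upH(\upC_m(A))/n^2$ asymptotically between $\varphi(\theta)$ and $\min(\theta,1)$. \emph{Is the upper bound the truth?} Our argument loses at two places. The factor $1-\Psi/t^2$ in \eqref{eq:modp} allows for the possibility that the relation space is informative about every prime in $\cP$. Moreover, the gain per half-step is never credited with more than $\theta n/2$ bits, so a shortfall incurred while the matrix is still small is never made up.

\subsection{Can the fibres be determined exactly?}
The condensate is unchanged if one permutes and negates the last $\ell$ rows and the last $\ell$ columns, and then negates the first $m$ rows whenever the sign of $\Delta$ has changed. For $\ell=1$ these operations account for the four matrices in a typical fibre of Theorem \ref{thm:heinig}. \emph{If $\theta\to\infty$ and $\ell\to\infty$, is the fibre of almost every sign matrix a single orbit under these operations?} This would replace the $o(n^2)$ in \ref{F1} by $(2+o(1))\ell\log\ell$.

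\begin{thebibliography}{99}

\bibitem{Ba} E. H. Bareiss, \emph{Sylvester's identity and multistep integer-preserving Gaussian elimination}, Math. Comp. \textbf{22} (1968), 565--578.

\bibitem{BVW} J. Bourgain, V. H. Vu and P. M. Wood, \emph{On the singularity probability of discrete random matrices}, J. Funct. Anal. \textbf{258} (2010), 559--603.

\bibitem{CMMM} M. Campos, L. Mattos, R. Morris and N. Morrison, \emph{On the singularity of random symmetric matrices}, Duke Math. J. \textbf{170} (2021), 881--907.

\bibitem{FJLS} A. Ferber, V. Jain, K. Luh and W. Samotij, \emph{On the counting problem in inverse Littlewood--Offord theory}, J. London Math. Soc. \textbf{103} (2021), 1333--1362.

\bibitem{GMT} B. Green, F. Manners and T. Tao, \emph{Sumsets and entropy revisited}, arXiv:2306.13403.

\bibitem{Ha} G. Hal\'asz, \emph{Estimates for the concentration function of combinatorial number theory and probability}, Period. Math. Hungar. \textbf{8} (1977), 197--211.

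\bibitem{He} P. Heinig, \emph{Chio condensation and random sign matrices}, arXiv:1103.2717.

\bibitem{HSW} X. Hu, Z. Song and X. Wu, \emph{Sharp singularity asymptotics for discrete random matrices}, arXiv:2609.39463.

\bibitem{KV} V. A. Kaimanovich and A. M. Vershik, \emph{Random walks on discrete groups: boundary and entropy}, Ann. Probab. \textbf{11} (1983), 457--490.

\bibitem{Ko} J. Koml\'os, \emph{On the determinant of $(0,1)$ matrices}, Studia Sci. Math. Hungar. \textbf{2} (1967), 7--21.

\bibitem{Mo} A. Montanari, \emph{Estimating random variables from random sparse observations}, European Trans. Telecommun. \textbf{19} (2008), 385--403.

\bibitem{NW} H. H. Nguyen and M. M. Wood, \emph{Random integral matrices: universality of surjectivity and the cokernel}, Invent. Math. \textbf{228} (2022), 1--76; arXiv:1806.00596.

\bibitem{Od} A. M. Odlyzko, \emph{On subspaces spanned by random selections of $\pm1$ vectors}, J. Combin. Theory Ser. A \textbf{47} (1988), 124--133.

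\bibitem{RV} M. Rudelson and R. Vershynin, \emph{The Littlewood--Offord problem and invertibility of random matrices}, Adv. Math. \textbf{218} (2008), 600--633.

\bibitem{Ta} T. Tao, \emph{Sumset and inverse sumset theory for Shannon entropy}, Combin. Probab. Comput. \textbf{19} (2010), 603--639.

\bibitem{Ti} K. Tikhomirov, \emph{Singularity of random Bernoulli matrices}, Ann. of Math. (2) \textbf{191} (2020), 593--634.

\bibitem{Vu} V. H. Vu, \emph{Recent progress in combinatorial random matrix theory}, arXiv:2005.02797.

\end{thebibliography}

\end{document}
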